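# Learning to Stop High-Dimensional Diffusions from Trajectories: A Nearly Sharp Sample Exponent under Strong Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many independent trajectories are needed to learn an $\varepsilon$-optimal stopping rule for a $d$-dimensional diffusion with unknown drift, volatility and payoff function. The process cannot be restarted from chosen states. Payoffs lie in $[0,1]$, and waiting lowers the expected payoff at most at a bounded rate.

Our main class consists of uniformly elliptic diffusions whose marginals become uniformly strongly log-concave after a Girsanov change with bounded kernel. It contains the multi-asset Black–Scholes model and imposes no bound on derivatives of the coefficients. With the constants of the class fixed, we prove that $d^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}$ trajectories suffice, and that $d^{\Omega(1/\varepsilon)}$ are necessary when $\varepsilon$ is small and $d\ge\varepsilon^{-2}$. The upper bound uses a policy search that is not known to be computationally efficient. A convex regression algorithm is also polynomial in $d$, with a larger exponent.

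Log-concavity can be dropped for processes started at the origin with unit volatility, if the drift has a dimension-free Lipschitz constant and its size and time derivative are $O(d)$. There, $\exp(O_\varepsilon(\sqrt d\log d))$ trajectories suffice.

**Keywords:** Optimal stopping, reinforcement learning, sample complexity, curse of dimensionality, randomized stopping.

## 1 Introduction

The holder of an American option on a large basket must decide when to exercise while watching hundreds of prices. Dynamic programming requires a model of those prices, and its cost on a grid is exponential in their number. Continuous-time reinforcement learning (RL), in the framework of Wang et al. (2020), aims to remove both obstacles by working directly with sample paths.

Dai et al. (2024) carry out this program for optimal stopping. They penalize the variational inequality, obtain a control problem with two actions, and learn a Bernoulli policy. Their policy iteration converges when policy evaluation is exact, and their algorithm performs well on examples with 200 stocks. They note, however, that its success in high dimensions depends on the value function being well approximated by the network.

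This leaves the central question open. *Can an agent who sees only trajectories of an unknown diffusion learn to stop it without exponentially many of them?* In high dimensions, trajectories almost never come close to one another, so local averaging is useless. Assuming a simple value function would assume much of the answer.

We answer the question for two nonparametric classes. In both, payoffs lie in $[0,1]$, and a delay of length $h$ costs $O(h)$ in expectation. This condition also gives the $O(1/K)$ error of the penalty method with penalty factor $K$.

The first class consists of uniformly elliptic diffusions whose marginals are uniformly strongly log-concave after a bounded Girsanov change. For small $\varepsilon$ and $d\ge\varepsilon^{-2}$, Theorems 4.1 and 4.2 show that the number $n^*$ of trajectories needed for regret $\varepsilon$ satisfies

$$
d^{\,c/\varepsilon}\ \le\ n^*\ \le\ d^{\,C\varepsilon^{-1}\log^3(1/\varepsilon)}. \tag{1.1}
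$$

Thus $n^*$ is polynomial in the dimension at every fixed accuracy. Up to logarithms, its exponent is the penalty factor $K\asymp1/\varepsilon$. No algorithm on this class is polynomial in $d$ and $1/\varepsilon$ jointly.

The second class has unit volatility, a known initial state, and a Lipschitz drift subject to mild size and time-regularity bounds. It has no condition on the marginals. Theorem 5.1 shows that its sample complexity is subexponential in $d$.

The main difficulty is that polynomials of degree $k$ approximate a function with bounded Sobolev norm only to within $k^{-1/2}$ in $L^2$. A stopping rule is consulted many times, and one false stop cannot be undone. To obtain regret close to $1/k$, we avoid approximating the value function. We prove instead that a majority of crude classifiers, consulted at nearby times, separates the paths that stay in a set from those that stay outside it. The error decays exponentially in the number of classifiers, and the set may be *any* Borel set. Randomizing the stopping decision then controls the paths that cross the set's boundary.

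Our work belongs to the literature on exploratory stopping, which also includes Dong (2024) and Dianetti et al. (2024). Among statistical results, Christensen et al. (2023) treat scalar diffusions. Egloff (2005) and Belomestny (2011) bound errors relative to a given approximating class. Mou (2026) uses ellipticity to prove oracle inequalities for model-free control, again in terms of approximation errors. Chen and Goldberg (2018) obtain dimension-free sample bounds for general stopping problems, but need a simulator that branches from any history. Theorem 4.2 shows that such bounds are impossible from trajectories alone.

The closest result in supervised learning is due to Bizeul and Klartag (2025). They show that Lipschitz regression has polynomial sample complexity under suitable log-concave designs, in the low-degree tradition of Linial et al. (1993). We use the polynomial approximation theorem of Bizeul (2026) as an input. Our exponential weights come from boosting (Freund and Schapire, 1997), and our way of limiting the influence of one vote is familiar from McSherry and Talwar (2007).

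Section 2 sets up the problem. Section 3 presents the algorithm and a general regret bound. Sections 4 and 5 treat the two classes, and Section 6 concludes. Proofs are collected in the appendix.

## 2 Optimal stopping from trajectories

### 2.1 The learning problem

The time horizon is $1$. A *diffusion* is the law of a weak solution of

$$
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_t\in\mathbb R^d, \tag{2.1}
$$

with any initial distribution. We always assume that $b$ is Borel and locally bounded, that $\sigma$ is a continuous $d\times d$ matrix with $\sigma\sigma'\ge I$, and that solutions do not explode from any starting point. Such a process is strong Markov and strong Feller (Stroock and Varadhan, 1979).

A *model* consists of a diffusion $P$, with transition operators $P_{s,t}$, and a Borel payoff $g:[0,1]\times\mathbb R^d\to[0,1]$. Its value is $V^*=\sup_{\tau\le1}\mathbb E^P g(\tau,X_\tau)$. Its *waiting cost* is

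$$
w(h)=\sup\big\{g(s,x)-P_{s,t}g(t,\cdot)(x):\ x\in\mathbb R^d,\ 0\le t-s\le h\big\}. \tag{2.2}
$$

This quantity is one-sided, so convex kinks in $g$ do not increase it. For example, consider the put $e^{-\rho t}(1-I_t)^+$, $\rho\ge0$, on a positive index whose instantaneous expected return is at most $\bar\rho\ge0$. Tanaka's formula gives $w(h)\le(\rho+\bar\rho)h$.

The agent observes $n$ independent trajectories from $P$, together with the reward signals $g(t,X_t)$ along them. She returns a possibly randomized stopping rule $\hat\tau$, which is applied to a new trajectory. Her *regret* is $V^*-\mathbb E g(\hat\tau,X_{\hat\tau})$, where the expectation includes the training data. For a class $\mathcal M$ of models, $n^*(\mathcal M,\varepsilon)$ is the least $n$ for which some algorithm has regret at most $\varepsilon$ on every model in $\mathcal M$.

### 2.2 Reference diffusions and features

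A diffusion $Q$ is a *$(\Lambda,\eta)$-reference* for $P$ if

$$
P(E)\le\eta+e^\Lambda Q(E)\quad\text{for every Borel set }E\text{ of paths}. \tag{2.3}
$$

This holds whenever $P\ll Q$ and $P(dP/dQ>e^\Lambda)\le\eta$. The agent does not need to know $Q$. We write $\mu_t$ for its marginals and $\|\cdot\|_t$ for the norm of $L^2(\mu_t)$.

A Borel feature map $\phi:[0,1]\times\mathbb R^d\to\mathbb R^D$ has *resolution $\kappa$ for $Q$* if, for almost every $t$, its components are in $L^2(\mu_t)$ and

$$
\inf_{c\in\mathbb R^D}\|f-c\cdot\phi(t,\cdot)\|_t^2\le\kappa\|\nabla f\|_t^2
\qquad\text{for all }f\in C_c^1(\mathbb R^d). \tag{2.4}
$$

By a cutoff argument, (2.4) extends to all bounded $f\in C^1$. The condition involves only the marginals of $Q$.

## 3 Reinforcement learning algorithm

Fix an integer $K\ge2$ and $\Lambda\ge0$, and set

$$
r=\lceil2\log_2K\rceil,\qquad m=\big\lceil14\big(\Lambda+\log(2K^2r)\big)\big\rceil,\qquad N=Krm. \tag{3.1}
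$$

The exercise dates are $t_j=j/K$ for $1\le j\le K$, and $t_0=0$. Divide each block $[t_{j-1},t_j]$ into $r$ equal *windows*, and each window into $m$ equal cells. Draw one observation time uniformly from each of the $N$ cells, independently. The same times are used for all trajectories.

A *voting rule* is specified by a feature map $\phi$ and a rational vector $c_s$ for each observation time $s$. The vote at $s$ is $+1$ if $c_s\cdot\phi(s,X_s)>0$, and $-1$ otherwise. A window casts a *veto* if its votes have a positive sum. Let $\chi_{j,i}\in\{0,1\}$ indicate a veto by window $i$ of block $j$. If the agent has not stopped before $t_j$, she stops there with probability

$$
\pi_j=2^{-(\chi_{j,1}+\dots+\chi_{j,r})}\quad(j<K),\qquad \pi_K=1. \tag{3.2}
$$

Given the trajectory, her expected reward is

$$
\sum_{j=1}^K R_j\pi_j\,g(t_j,X_{t_j}),\qquad R_1=1,\quad R_{j+1}=R_j(1-\pi_j). \tag{3.3}
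$$

This is the Bernoulli control objective of Dai et al. (2024), discretized with $K\Delta t=1$ and without the entropy bonus.

> **Algorithm 1 (Policy search over voting rules).**
>
> **Inputs:** $K$, $\Lambda$, a finite family $\mathfrak F$ of feature maps into $\mathbb R^D$, and $n$ trajectories.
>
> **Learning procedure:** Draw the observation times. Among voting rules with $\phi\in\mathfrak F$, return one that maximizes the sample average of (3.3).

There are countably many rules, and the sample average takes finitely many values. We take the first maximizer in a fixed enumeration.

The key step is the following lemma. It requires no regularity of the set $S$.

**Lemma 3.1 (Voting lemma).** *Let $\phi$ have resolution $\ell/100$ for a diffusion $Q$. Consider a window of $m$ consecutive cells of length $\ell$, with independent uniform observation times $s_1,\dots,s_m$. For every Borel set $S\subset[0,1]\times\mathbb R^d$, there are rational coefficients, depending measurably on these times, for which the event*

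$$
\{(s_l,X_{s_l})\in S\text{ for all }l,\text{ and no veto}\}\ \cup\ \{(s_l,X_{s_l})\notin S\text{ for all }l,\text{ and a veto}\} \tag{3.4}
$$

*has $Q$-probability at most $2e^{-m/14}$, on average over the times.*

The proof follows two weighted error functions backward in time. Ellipticity bounds the gradient of their difference at a typical observation time. The features then predict its sign well enough to shrink the errors by a fixed factor.

We apply the lemma to the set of states from which stopping at the end of the block would be costly. A window in which the path crosses the boundary of this set may vote arbitrarily. Formula (3.2) limits the damage, because one window changes the stopping probability by at most a factor of two.

**Theorem 3.2 (Regret bound).** *Suppose that $P$ has a $(\Lambda,\eta)$-reference $Q$, and that some $\phi\in\mathfrak F$ has resolution $1/(100N)$ for $Q$. For every Borel payoff with values in $[0,1]$, the regret of Algorithm 1 is at most*

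$$
(4r+3)\,w(1/K)+\frac2K+\eta+\sqrt{\frac{2ND\log(n+1)+2\log|\mathfrak F|}{n}}. \tag{3.5}
$$

## 4 Sample complexity: Log-concave reference marginals

A probability measure is *$\alpha$-strongly log-concave* if it has a density $e^{-U}$ with $U(x)-\alpha|x|^2/2$ convex. For $L\ge1$, let $\mathcal M_d(L)$ be the class of models for which there is a diffusion $Q$, with coefficients $(b,\sigma)$, such that:

- **(M1)** Each marginal $\mu_t$ of $Q$, $0<t\le1$, is $1/L$-strongly log-concave.
- **(M2)** $P$ has the same initial law as $Q$ and coefficients $(b+\sigma\theta,\sigma)$, where $\theta(t,x)$ is Borel and has Euclidean norm at most $L$.
- **(M3)** $w(h)\le Lh$ for all $h$.

The agent knows none of $b,\sigma,\theta,g$. Examples of $Q$ include Brownian motion with any constant drift, started from a point. They also include stationary Langevin diffusions whose potentials are $1/L$-strongly convex, with arbitrary interactions between coordinates.

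**Remark 4.1.** The upper bounds below use all polynomials up to a given degree, a space invariant under affine maps. Ellipticity and (M1) therefore need only hold in some unknown affine coordinates. Black–Scholes log-prices satisfy them with $L=1$ for every nonsingular covariance matrix. After scaling the payoff, this covers the geometric-average puts of Dai et al. (2024).

### 4.1 Upper and lower bounds

**Theorem 4.1 (Upper bound).** *There is $C=C(L)$ such that, for all $d\ge2$ and $0<\varepsilon\le1/2$,*

$$
n^*(\mathcal M_d(L),\varepsilon)\le C\varepsilon^{-4}\binom{d+k}{k}^2,
\qquad k=\big\lceil C\varepsilon^{-1}\log^3(1/\varepsilon)\big\rceil.
$$

*Algorithm 1 with polynomial features attains this bound.*

**Theorem 4.2 (Lower bound).** *Let $d\ge2$, $0<\varepsilon\le10^{-6}$ and $k=\lfloor10^{-6}/\varepsilon\rfloor$. Then*

$$
n^*(\mathcal M_d(1),\varepsilon)\ge\max\left\{\binom{d-1}{k},\ \binom{d-1+k}{k}^{1/4}\right\}.
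$$

*This holds even if $X_0=0$, $\sigma=I$, the payoff is smooth and known, and trajectories are observed continuously.*

If $d\ge\varepsilon^{-2}$, then $\binom{d-1}k\ge d^{k/2}$ in Theorem 4.2. Also, $\binom{d+k}k\le(d+1)^k$ always. These inequalities give (1.1). If instead $d$ is fixed and $\varepsilon\to0$, both bounds have the form $\varepsilon^{-\Theta(d)}$.

### 4.2 A convex algorithm

Algorithm 1 requires a nonconvex search. Polynomial dependence on $d$ can also be achieved by convex optimization. We use the backward recursion of Tsitsiklis and Van Roy (2001), with a matching loss in the sense of Auer et al. (1996). Let $[z]=\min(1,\max(0,z))$ and $H(z)=\int_0^z[y]\,dy$.

> **Algorithm 2 (Backward regression).**
>
> **Inputs:** $K$, the degree $k=K^{11}$, and $K$ independent batches of $K^{10}D$ trajectories, where $D=\binom{d+k}k$.
>
> **Learning procedure:** Draw $t_j$ uniformly from $((j-1)/K,j/K)$, independently for $j\le K$. Set $t_{K+1}=1$ and $\hat C_{K+1}=0$. For $j=K,\dots,1$:
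>
> 1. On batch $j$, form the targets $\xi=\max\{g(t_{j+1},X_{t_{j+1}}),\hat C_{j+1}(X_{t_{j+1}})\}$.
> 2. Minimize the batch average of $H(p(X_{t_j}))-\xi\,p(X_{t_j})$ over polynomials $p$ of degree at most $k$. Set $\hat C_j=[\hat p]$ for a minimizer $\hat p$.
>
> Return the rule that stops at the first $t_j$ with $g(t_j,X_{t_j})\ge\hat C_j(X_{t_j})$.

Each minimization can be written as a convex quadratic program. It is bounded below, so its minimum is attained.

**Theorem 4.3.** *On $\mathcal M_d(L)$, Algorithm 2 has regret at most $C(L)/K$. For $d\ge2$, it therefore reaches regret $\varepsilon$ by solving $O(1/\varepsilon)$ convex quadratic programs, with the number of trajectories and the program sizes at most $d^{O(\varepsilon^{-11})}$. The implied constants depend only on $L$.*

We have not optimized the exponent $11$.

## 5 Sample complexity: Lipschitz drifts

Condition (M2) bounds the Euclidean norm of the drift perturbation. A drift such as $b(x)=\tanh(Ax)$, applied coordinatewise with $\|A\|_{\rm op}\le L$, may have norm of order $\sqrt d$. Theorem 3.2 still applies, because the number of votes grows only linearly in $\Lambda$.

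Let $\mathcal L_d(L)$ consist of the models with $X_0=0$, $\sigma=I$, $w(h)\le Lh$, and

$$
|b(t,x)-b(s,y)|\le L|x-y|+Ld\,|t-s|,\qquad |b(t,0)|\le Ld. \tag{5.1}
$$

**Theorem 5.1.** *There is $C=C(L)$ such that, for $d\ge2$ and $0<\varepsilon\le1/2$,*

$$
\log n^*(\mathcal L_d(L),\varepsilon)\le C\varepsilon^{-2}\log^2(1/\varepsilon)\,\sqrt d\,\log d.
$$

The proof builds a finite family of reference diffusions, each with its own features, and lets Algorithm 1 choose among them. The result concerns sample size only.

## 6 Conclusions

For uniformly elliptic diffusions satisfying (M1)–(M3), the number of trajectories needed to learn a stopping rule is polynomial in the dimension at fixed accuracy. We determine its exponent up to a factor $\log^3(1/\varepsilon)$. No approximation property of the value function or the free boundary is assumed. The same voting argument gives a subexponential bound for the Lipschitz class of Section 5.

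Three questions remain. We do not know whether the logarithms can be removed, whether an efficient algorithm attains the exponent of Theorem 4.1, or whether Theorem 5.1 can be improved to a polynomial bound. Our constants are large, and we make no claim about practical performance. Finally, the trajectories must come from the measure that defines the objective. For option pricing, this is the risk-neutral measure.

## Appendix A Proofs of statements

Throughout, $C$ denotes a constant that depends only on $L$.

### A.1 Two preliminary facts

**Lemma A.1 (Energy bound).** *Let $Q$ be a diffusion, $0<t'\le1$, and $f$ a bounded Borel function.*

*(i) If $u_t=Q_{t,t'}f$, then $u_t\in C^1$ for $t<t'$, and $\int_0^{t'}\|\nabla u_t\|_t^2\,dt\le\|f\|_{t'}^2$.*

*(ii) If (M2) holds, $0\le f\le1$ and $u_t=P_{t,t'}f$, then $u_t\in C^1$ for $t<t'$, and $\int_0^{t'}\|\nabla u_t\|_t^2\,dt\le2+4L^2$.*

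*Proof.* Put $\theta=0$ in case (i). The function $u$ is continuous for $t<t'$. On each cylinder it agrees with the solution of the Dirichlet problem for the backward equation. Hence it lies in $W^{1,2}_{p,\rm loc}$ for every finite $p$ and is $C^1$ in space (Stroock and Varadhan, 1979; Krylov, 1980).

Set $\zeta_t=\sigma'\nabla u_t(X_t)$. Under $Q$, the Itô–Krylov formula gives $du_t(X_t)=\zeta_t\cdot(dW_t-\theta\,dt)$. For localizing times $\tau\uparrow t'$,

$$
\mathbb E^Q\int_0^\tau|\zeta_t|^2dt\le\mathbb E^Qu_\tau(X_\tau)^2+2\,\mathbb E^Q\int_0^\tau u_t\,\theta\cdot\zeta_t\,dt.
$$

In case (i), the right side is at most $\|f\|_{t'}^2$ by Jensen's inequality. In case (ii), it is at most $1+2L^2+\frac12\mathbb E^Q\int_0^\tau|\zeta_t|^2dt$. Let $\tau\uparrow t'$ and use $\sigma\sigma'\ge I$. ∎

Next, consider dates $0=t_0<t_1<\dots<t_J=1$ with gaps at most $h$. Write $g_j=g(t_j,\cdot)$ and define

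$$
C_J=0,\qquad V_j=\max(g_j,C_j),\qquad C_j=P_{t_j,t_{j+1}}V_{j+1},
$$

$$
Y_j=(C_j-g_j)^+,\qquad Z_j=(g_j-C_j)^+.
$$

Inside expectations, these functions are evaluated at $X_{t_j}$. For any randomized rule that stops at $t_\nu$, with $1\le\nu\le J$,

$$
V^*-\mathbb E g_\nu\le w(h)+\mathbb E\Big[Y_\nu+\sum_{1\le j<\nu}Z_j\Big]. \tag{A.1}
$$

Indeed, by the strong Markov property, rounding a stopping time up to $\{t_1,\dots,t_J\}$ costs at most $w(h)$. Thus $V^*\le\mathbb EV_1+w(h)$. Optional sampling for the martingale $V_j+\sum_{1\le i<j}Z_i$, together with $V_\nu=g_\nu+Y_\nu$, gives (A.1).

### A.2 Proof of Lemma 3.1

Let $S^+=S$, and let $S^-$ be its complement. We construct votes $v_l:\mathbb R^d\to\{\pm1\}$ and bounded nonnegative functions $f_l^\pm$ by backward induction. They depend only on $s_l,\dots,s_m$. Put

$$
\Phi_l=\|f_l^+\|_{s_l}^2+\|f_l^-\|_{s_l}^2.
$$

Start with $s_{m+1}$ equal to the right endpoint of the window and $f_{m+1}^\pm=1$. Then $\Phi_{m+1}=2$.

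Suppose that $f_{l+1}^\pm$ have been defined. For $t$ in cell $l$, set

$$
u_t^\pm=Q_{t,s_{l+1}}f_{l+1}^\pm,\qquad\psi_t=u_t^+-u_t^-.
$$

By (2.4), there is a rational vector $c$ such that $p=c\cdot\phi(s_l,\cdot)$ satisfies

$$
\|\psi_{s_l}-p\|_{s_l}^2\le\frac{\ell}{100}\|\nabla\psi_{s_l}\|_{s_l}^2+\frac{\Phi_{l+1}}{100}.
$$

If $\Phi_{l+1}=0$, the vector $c=0$ works. We choose the first valid vector in a fixed enumeration, which is a measurable choice.

Since $f_{l+1}^\pm\ge0$, we have $\|f_{l+1}^+-f_{l+1}^-\|_{s_{l+1}}^2\le\Phi_{l+1}$. The time $s_l$ is uniform on a cell of length $\ell$. Lemma A.1(i) therefore gives

$$
\mathbb E\big[\|\psi_{s_l}-p\|_{s_l}^2\,\big|\,s_{l+1},\dots,s_m\big]\le\Phi_{l+1}/50. \tag{A.2}
$$

Let $v_l=+1$ where $p>0$ and $v_l=-1$ elsewhere, and define

$$
f_l^\pm(x)=\mathbf 1_{S^\pm}(s_l,x)\,2^{\mp v_l(x)/4}\,u_{s_l}^\pm(x).
$$

At each $x$, at most one of $f_l^\pm$ is nonzero. Suppose that $v_l(x)=+1$, and omit the subscript $s_l$. Then

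$$
\begin{aligned}
(f_l^+)^2+(f_l^-)^2
&\le2^{-1/2}\max\{(u^+)^2,\,2(u^-)^2\}\\
&\le2^{-1/2}\big\{(u^+)^2+(u^-)^2+\max(-\psi,0)(u^++u^-)\big\}\\
&\le2^{-1/2}\big\{(u^+)^2+(u^-)^2+|\psi-p|(u^++u^-)\big\}.
\end{aligned}
$$

The last step uses $p>0$. The same final bound holds when $v_l(x)=-1$, by symmetry.

Jensen's inequality gives $\|u^+\|_{s_l}^2+\|u^-\|_{s_l}^2\le\Phi_{l+1}$. Integrating the pointwise bound and applying Cauchy–Schwarz yields

$$
\Phi_l\le2^{-1/2}\big(\Phi_{l+1}+\|\psi-p\|_{s_l}\sqrt{2\Phi_{l+1}}\big).
$$

By (A.2),

$$
\mathbb E\Phi_l\le\frac6{5\sqrt2}\,\mathbb E\Phi_{l+1}\le e^{-1/7}\,\mathbb E\Phi_{l+1}.
$$

Hence $\mathbb E\Phi_1\le2e^{-m/7}$. For fixed observation times, the Markov property gives

$$
\int f_1^\pm\,d\mu_{s_1}=\mathbb E^Q\Big[2^{\mp\frac14\sum_lv_l(X_{s_l})}\prod_l\mathbf 1_{S^\pm}(s_l,X_{s_l})\Big].
$$

On the first event in (3.4), the integrand for $f_1^+$ is at least one. On the second, the integrand for $f_1^-$ is at least one. The probability of their union is thus at most $\sqrt{2\Phi_1}$, whose mean is at most $2e^{-m/14}$. ∎

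### A.3 Proof of Theorem 3.2

Use the notation of (A.1) with $J=K$ and $t_j=j/K$, and put $\delta=w(1/K)$. For $t\in[t_{j-1},t_j]$, define

$$
M^j_t=P_{t,t_j}Y_j(X_t).
$$

This is a nonnegative $P$-martingale for the natural filtration $(\mathcal F_t)$, with terminal value $Y_j$.

**Step 1: A comparison rule.** In each window of block $j$, apply Lemma 3.1 with $\ell=1/N$ and

$$
S=\{(t,x):t\in[t_{j-1},t_j],\ P_{t,t_j}Y_j(x)>2\delta\}.
$$

This defines a voting rule. Let $E$ be the event that (3.4) occurs in some window. By (2.3) and (3.1), averaging over the observation times gives

$$
\mathbb E\,P(E)\le\eta+2Kr\,e^{\Lambda-m/14}\le\eta+1/K. \tag{A.3}
$$

Now fix the times and define corrected vetoes $\tilde\chi_{j,i}$. Set $\tilde\chi_{j,i}=1$ if all observations in the window lie in $S$, and $\tilde\chi_{j,i}=0$ if none does. Otherwise keep the original veto. Let $\tilde\pi_j$ and $\tilde R_j$ be given by (3.2)–(3.3) with these vetoes.

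The corrected rule is adapted and agrees with the voting rule outside $E$. Their expected rewards therefore differ by at most $P(E)$. Note also that $\tilde R_j$ is $\mathcal F_{t_{j-1}}$-measurable and that $\sum_j\tilde R_j\tilde\pi_j=1$.

**Step 2: The cost of stopping late.** Let $j<K$. On $\{Z_j>0\}$,

$$
Z_j+M^{j+1}_{t_j}=g_j-P_{t_j,t_{j+1}}g_{j+1}\le\delta.
$$

Both terms on the left are nonnegative, so each is at most $\delta$. By the maximal inequality, with conditional probability at least $1/2$ we have $M^{j+1}_s\le2\delta$ at every observation time in block $j+1$. On that event, $\tilde\pi_{j+1}=1$. Consequently,

$$
\sum_{j<K}\mathbb E[\tilde R_{j+1}Z_j]\le2\delta\sum_{j<K}\mathbb E[\tilde R_{j+1}\tilde\pi_{j+1}]\le2\delta. \tag{A.4}
$$

**Step 3: The cost of stopping early.** Fix $j<K$. Let $E_i$ be the event that $M_s^j\le2\delta$ at some observation time in window $i$ of block $j$, and set

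$$
A_i=2^{-\sum_{i'<i}\tilde\chi_{j,i'}}\,2^{-(r-i)}.
$$

The variable $A_i$ is known when window $i$ begins, and $A_i\le2\tilde\pi_j$ on every path.

If all windows veto, then $\tilde\pi_j=2^{-r}$. Otherwise, let $i$ be the last window without a veto. Then $\tilde\pi_j=A_i$, and $E_i$ occurs. Since $Y_j\le1$,

$$
\tilde\pi_jY_j\le2^{-r}+\sum_{i=1}^rA_i\mathbf 1_{E_i}Y_j.
$$

Condition at the first observation time in window $i$ for which $M_s^j\le2\delta$. This gives

$$
\mathbb E[\tilde R_jA_i\mathbf 1_{E_i}Y_j]\le2\delta\,\mathbb E[\tilde R_jA_i]\le4\delta\,\mathbb E[\tilde R_j\tilde\pi_j].
$$

Summing over $i$ and $j$, and using $Y_K=0$, we obtain

$$
\sum_j\mathbb E[\tilde R_j\tilde\pi_jY_j]\le K2^{-r}+4r\delta\le\frac1K+4r\delta. \tag{A.5}
$$

By (A.1) and (A.3)–(A.5), the comparison rule has average regret at most $(4r+3)\delta+2/K+\eta$.

**Step 4: Estimation.** Fix the observation times. Let $\mathcal J$ and $\mathcal J_n$ be the mean and sample average of (3.3), as functions of the rule.

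By Sauer's lemma, a single vote with a fixed feature map has at most $(n+1)^D$ patterns on $n$ trajectories. The vector of $n$ rewards therefore takes at most $\mathcal N=|\mathfrak F|(n+1)^{ND}$ values in $[0,1]^n$. Symmetrization and the finite-class maximal inequality give

$$
\mathbb E\sup(\mathcal J_n-\mathcal J)\le\sqrt{2\log\mathcal N/n}.
$$

The comparison rule does not depend on the trajectories, and the learned rule has at least its sample reward. The learned rule's expected reward is thus smaller by at most the last bound. This proves (3.5). ∎

### A.4 Proof of Theorem 4.1

We use the following result of Bizeul (2026, Theorem 1.1), after rescaling. If $\mu$ is $1/L$-strongly log-concave on $\mathbb R^d$, then for $f\in C_c^1$ and $k\ge1$,

$$
\inf_{\deg p\le k}\int(f-p)^2\,d\mu\le\frac{L}{k+1}\int|\nabla f|^2\,d\mu. \tag{A.6}
$$

Under (M2), Girsanov's theorem gives $\mathbb E^Q(dP/dQ)^2\le e^{L^2}$. Markov's inequality then gives $P(dP/dQ>e^\Lambda)\le e^{L^2-\Lambda}$. Thus $Q$ is an $(L^2+\log K,\,1/K)$-reference for $P$.

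Choose $K=\lceil C_1\varepsilon^{-1}\log(1/\varepsilon)\rceil$, with $C_1=C_1(L)$ large enough that $((4r+3)L+3)/K\le\varepsilon/2$. Then

$$
r,m\le C\log(1/\varepsilon),\qquad N\le C\varepsilon^{-1}\log^3(1/\varepsilon).
$$

Let $\mathfrak F$ contain one feature map, consisting of the monomials of degree at most $\lceil100LN\rceil$. By (A.6), it has resolution $1/(100N)$. Its dimension $D$ is at most $\binom{d+k}k$, with $k$ as in the theorem. For $n=\lceil C\varepsilon^{-4}D^2\rceil$ and $C$ large, the last term of (3.5) is at most $\varepsilon/2$. ∎

### A.5 Proof of Theorem 4.2

**Step 1: The models.** Write $x=(x^{(1)},y)$ with $y\in\mathbb R^{d-1}$, and correspondingly $X=(X^{(1)},\tilde X)$. Let $Q$ be standard Brownian motion from $0$, and let $\mathsf N$ be the standard normal distribution function. Set

$$
g(t,x)=\mathsf N\big(x^{(1)}/\sqrt{2-t}\big),\qquad\gamma_t=\partial_1g(t,X_t).
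$$

Both $g(t,X_t)$ and $\gamma_t$ are $Q$-martingales. Moreover, $0<\gamma_t\le(2\pi)^{-1/2}$ and $\gamma_0=(4\pi)^{-1/2}$.

Let $\Gamma=\{\alpha\in\mathbb Z^{d-1}:|\alpha|^2\le k\}$ and $M=|\Gamma|$. Define $U_i(y)=\mathsf N(\sqrt2\,y_i)$ and

$$
\Psi(y)=M^{-1/2}\big(\cos(2\pi\alpha\cdot U(y)),\ \sin(2\pi\alpha\cdot U(y))\big)_{\alpha\in\Gamma}\in\mathbb R^{2M}.
$$

Then $|\Psi|=1$. Put $\ell=50\varepsilon$ and $T_\ell=[1/2,1/2+\ell]$. For $\omega\in\mathbb R^{2M}$, let $P_\omega$ have unit volatility and drift

$$
\theta_\omega(t,x)=\mathbf 1_{T_\ell}(t)\sin(\omega\cdot\Psi(y))\,e_1.
$$

Each of these models belongs to $\mathcal M_d(1)$, and $\mathrm{KL}(P_\omega\|Q)\le\ell/2$. Give $\omega$ the standard Gaussian prior.

Under $Q$, the vector $U(\tilde X_{1/2})$ is uniform on the unit cube. Orthogonality of the Fourier characters gives

$$
\mathbb E^Q\big(v\cdot\Psi(\tilde X_{1/2})\big)^2\le|v|^2/M\qquad(v\in\mathbb R^{2M}). \tag{A.7}
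$$

For $t\in T_\ell$, the coordinates of $U(\tilde X_t)-U(\tilde X_{1/2})$ are independent and centered, with variance at most $\ell/\pi$. Hence

$$
\mathbb E^Q|\Psi(\tilde X_t)-\Psi(\tilde X_{1/2})|^2\le4\pi k\ell. \tag{A.8}
$$

**Step 2: The reward of a rule.** By Itô's formula, any randomized rule $\tau$ has expected reward

$$
\mathcal J_\omega(\tau)=\frac12+\mathbb E^{P_\omega}\int_{T_\ell}\mathbf 1_{\{\tau>t\}}\gamma_t\sin(\omega\cdot\Psi(\tilde X_t))\,dt.
$$

Set $h_\omega=\sin(\omega\cdot\Psi(\tilde X_{1/2}))$ and

$$
F_\tau(\omega)=\mathbb E^Q\Big[h_\omega\,\frac1\ell\int_{T_\ell}\mathbf 1_{\{\tau>t\}}\gamma_t\,dt\Big].
$$

By Pinsker's inequality, replacing $P_\omega$ by $Q$ in the reward costs at most $\ell\sqrt{\ell/(2\pi)}$. Replacing the sine by $h_\omega$ then costs at most a quantity that is independent of $\tau$ and, by (A.8), has prior mean at most $\ell\sqrt{2k\ell}$. Therefore

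$$
\sup_\tau\big|\mathcal J_\omega(\tau)-\tfrac12-\ell F_\tau(\omega)\big|\le\ell\,\Delta(\omega),
\qquad\mathbb E\Delta\le2\sqrt{k\ell}. \tag{A.9}
$$

An agent who knows $\omega$ can stop at $1/2$ if $h_\omega\le0$, and at $1$ otherwise. Under $Q$, the processes $\gamma$ and $\tilde X$ are independent. With $G$ standard normal, this rule $\tau_\omega$ satisfies

$$
\mathbb EF_{\tau_\omega}(\omega)=\frac{\mathbb E(\sin G)^+}{\sqrt{4\pi}}\ge\frac{\mathbb E\sin^2G}{2\sqrt{4\pi}}=\frac{1-e^{-2}}{4\sqrt{4\pi}}>0.06. \tag{A.10}
$$

**Step 3: What the data reveal.** For a fixed rule, $F_\tau$ is odd and, by (A.7), $M^{-1/2}$-Lipschitz. Gaussian concentration gives $\mathbb E e^{\lambda F_\tau(\omega)}\le e^{\lambda^2/(2M)}$.

The joint law of $\omega$ and the data has relative entropy at most $n\ell/2$ with respect to the product of the prior and $Q^{\otimes n}$. We apply the entropy inequality as in Russo and Zou (2016). For any learned rule and any $\lambda>0$,

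$$
\lambda\,\mathbb EF_{\hat\tau}(\omega)\le\frac{n\ell}2+\frac{\lambda^2}{2M}.
$$

Thus $\mathbb EF_{\hat\tau}(\omega)\le\sqrt{n\ell/M}$. By (A.9) and (A.10), the prior mean of the regret is at least

$$
\ell\big(0.06-4\sqrt{k\ell}-\sqrt{n\ell/M}\big).
$$

Since $\ell\le k\ell\le5\cdot10^{-5}$, this exceeds $0.02\,\ell=\varepsilon$ whenever $n\le M$. Hence $n^*\ge M$.

Counting vectors with entries in $\{0,1\}$ gives $M\ge\binom{d-1}k$. By Lagrange's four-square theorem, every vector of nonnegative integers with sum at most $k$ is the coordinatewise sum of the squares of four elements of $\Gamma$. Therefore $M^4\ge\binom{d-1+k}k$. ∎

### A.6 Proof of Theorem 4.3

Use (A.1) with $J=K+1$ and $h=2/K$. The function $V_{j+1}$ depends only on the dates after $t_j$. Conditioning on these dates, Lemma A.1(ii) gives $\mathbb E\|\nabla C_j\|_{t_j}^2\le CK$.

Let $p_j$ be the $L^2(\mu_{t_j})$-projection of $C_j$ onto polynomials of degree at most $k$. By (A.6), Cauchy–Schwarz and the bound on $dP/dQ$,

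$$
\mathbb E\|C_j-p_j\|_{L^1(P)}\le C\sqrt{K/k}=CK^{-5}. \tag{A.11}
$$

Let $\mathbb P_j$ denote the average over batch $j$. The first-order condition says that $\mathbb P_j[(\hat C_j-\xi)(\hat p-p_j)]=0$. Since $\xi\in[0,1]$, we also have $(\hat C_j-\xi)(\hat p-\hat C_j)\ge0$ pointwise. Hence

$$
\mathbb P_j[(\hat C_j-\xi)(\hat C_j-C_j)]\le\mathbb P_j|p_j-C_j|. \tag{A.12}
$$

Condition on the dates and the batches already used. Clipped polynomials form a bounded VC-subgraph class of index $O(D)$, and $z\mapsto(z-\xi)(z-C_j)$ is $2$-Lipschitz on $[0,1]$. The standard uniform bound (van der Vaart and Wellner, 1996) lets us replace the left side of (A.12) by its population value. The expected cost is at most $C\sqrt{D/(K^{10}D)}=CK^{-5}$.

Let $\bar\xi=\mathbb E^P[\xi\mid X_{t_j}]$. With norms in $L^2(P)$, twice that population value equals

$$
\|\hat C_j-\bar\xi\|^2+\|\hat C_j-C_j\|^2-\|\bar\xi-C_j\|^2.
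$$

Moreover, $\|\bar\xi-C_j\|\le\|\hat C_{j+1}-C_{j+1}\|$. It follows that $e_j=\mathbb E\|\hat C_j-C_j\|^2$ satisfies $e_j\le e_{j+1}+CK^{-5}$. Since $e_{K+1}=0$, we get $e_j\le CK^{-4}$.

If the rule stops at $t_j$, then $Y_j\le|\hat C_j-C_j|$. If it continues, the same bound holds for $Z_j$. By (A.1), the regret is at most $2L/K+\sum_j\sqrt{e_j}\le C/K$. ∎

### A.7 Proof of Theorem 5.1

Construct the solutions $X^b$, for all drifts satisfying (5.1), from one Brownian motion $W$. In this proof, $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2$ of Wiener measure.

**Step 1: Features for a known drift.** Split $[0,t]$ into $k$ equal intervals. Let $G\in\mathbb R^{dk}$ be the normalized increments of $W$ over them. Let $\mathcal H_{t,k}$ be the space of polynomials in $G$ of degree at most $k$. Its dimension is $D_k=\binom{dk+k}k\le(e(d+1))^k$.

We claim that, for $f\in C^1$ with bounded gradient,

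$$
\operatorname{dist}\big(f(X_t^b),\mathcal H_{t,k}\big)^2\le\frac{C_0}k\,\mathbb E|\nabla f(X_t^b)|^2,
\qquad C_0=(1+L^2)e^{2L}. \tag{A.13}
$$

By mollification, we may assume that $b$ is smooth in $x$. The Malliavin derivative $(\lambda_s)_{s\le t}$ of $F=f(X_t^b)$ solves

$$
\dot\lambda_s=-(\nabla_xb(s,X_s^b))'\lambda_s,\qquad\lambda_t=\nabla f(X_t^b).
$$

Hence $|\lambda_s|\le e^L|\lambda_t|$ and $|\dot\lambda_s|\le Le^L|\lambda_t|$.

Let $\Pi$ be the projection of $L^2([0,t];\mathbb R^d)$ onto functions that are constant on the $k$ intervals. The Gaussian Poincaré inequality for the Brownian bridges, conditionally on $G$, gives

$$
\|F-\mathbb E[F\mid G]\|^2\le\mathbb E\int_0^t|\lambda_s-(\Pi\lambda)_s|^2ds\le\frac{L^2e^{2L}}{k^2}\,\mathbb E|\lambda_t|^2.
$$

The gradient of $\mathbb E[F\mid G]$ in $G$ has mean square at most $e^{2L}\mathbb E|\lambda_t|^2$. Its Hermite tail above degree $k$ therefore has squared norm at most $e^{2L}\mathbb E|\lambda_t|^2/(k+1)$. The two errors are orthogonal, which proves (A.13).

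Define the feature map $\phi^{b,k}(t,x)$ to be the conditional expectation of the Hermite basis of $\mathcal H_{t,k}$ given $X_t^b=x$. Taking conditional expectations on the product of time and Wiener space gives a jointly Borel version. Conditioning on $X_t^b$ fixes $F$ and contracts $L^2$. By (A.13), $\phi^{b,k}$ has resolution $C_0/k$ for the law $P^b$ of $X^b$.

**Step 2: Finitely many references.** Put $\beta_t^b=b(t,X_t^b)$ and $q=\lceil\sqrt d\rceil$. Gronwall's inequality and (5.1) give

$$
\|\beta_t^b\|\le Cd,\qquad\|\beta_t^b-\beta_s^b\|\le C\quad\text{if }|t-s|\le1/d.
$$

Each coordinate of $b(t,\cdot)$ is $L$-Lipschitz. Applying (A.13) to its mollifications and summing over coordinates yields

$$
\operatorname{dist}\big(\beta_t^b,(\mathcal H_{t,q})^d\big)^2\le C_0L^2d/q\le C\sqrt d.
$$

For each $t\in\{1/d,2/d,\dots,1\}$, partition the ball of radius $Cd$ in $(\mathcal H_{t,q})^d$ into at most $(Cd)^{dD_q}$ sets of diameter at most one. Call two drifts equivalent if the projections of their variables $\beta_t^b$ lie in the same set at all these times. Choose a set $\mathfrak B$ containing one drift from each equivalence class. Then

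$$
\log|\mathfrak B|\le d^2D_q\log(Cd)\le\exp(C\sqrt d\log d).
$$

If $a\in\mathfrak B$ represents $b$, the preceding bounds give $\|\beta_t^b-\beta_t^a\|^2\le C\sqrt d$ for all $t$. Since $X_t^b-X_t^a=\int_0^t(\beta_s^b-\beta_s^a)\,ds$, we obtain

$$
\|b(t,X_t^b)-a(t,X_t^b)\|\le\|\beta_t^b-\beta_t^a\|+L\|X_t^b-X_t^a\|\le Cd^{1/4}.
$$

Both drifts have linear growth, so Girsanov's theorem applies and gives $\mathrm{KL}(P^b\|P^a)\le C\sqrt d$. The positive part of $\log(dP^b/dP^a)$ has $P^b$-mean at most $\mathrm{KL}(P^b\|P^a)+1$. By Markov's inequality, $P^a$ is a $(C\sqrt d/\varepsilon,\ \varepsilon/4)$-reference for $P^b$.

**Step 3: Choice of parameters.** Choose $K\le C\varepsilon^{-1}\log(1/\varepsilon)$ so that $((4r+3)L+2)/K\le\varepsilon/4$. With $\Lambda=C\sqrt d/\varepsilon$, (3.1) gives

$$
N\le C\varepsilon^{-2}\log^2(1/\varepsilon)\sqrt d.
$$

Take $k=\lceil100C_0N\rceil$ and $\mathfrak F=\{\phi^{a,k}:a\in\mathfrak B\}$. This family depends only on $d$, $L$ and $\varepsilon$, and Theorem 3.2 applies to every model in $\mathcal L_d(L)$.

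Finally, $D_k\le(e(d+1))^k$ and $\log|\mathfrak F|\le\exp(C\sqrt d\log d)$. The last term of (3.5) is therefore at most $\varepsilon/2$ for some $n$ with $\log n\le C\varepsilon^{-2}\log^2(1/\varepsilon)\sqrt d\log d$. ∎
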